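# The Price of Decoupling Space and Time in Gaussian Graph Diffusions with Random Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

When most nodes of a network carry no sensor, an imputer can fill each time step separately or use the sensors' complete histories. We determine how much the second option can gain when the data follow a stationary heat equation on an undirected graph, driven by white noise, and nodes are missing independently with probability $\rho$. Error is squared error, averaged over nodes and masks. Our lower bound covers every imputer and every such graph. For $0<\epsilon\le1$, harmonic interpolation of a single frame, using at most $1+\epsilon$ times as many sensors on average, has at most $40/\sqrt\epsilon$ times the error of the best spatio-temporal imputer. For $\rho\ge1/2$ we prove three further results. The order $\epsilon^{-1/2}$ is optimal. Without extra sensors, the largest gain on unit-weight graphs of degree at most three is $\Theta(\sqrt{\log(1/(1-\rho))})$. On a directed ring the gain can be $\Omega((1-\rho)^{-1/2})$. The main proof compares both risks with the growth of a divisible sandpile.

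## 1 Introduction

Sensor networks are often sparse in space: most locations are never measured. Deng et al. [1] call this *spatial missing* and study it at missing rates up to 95%. Their model, OPCR, first applies spatial and temporal attention separately. At a node without a sensor, the temporal module has no readings, so this stage uses only the current frame. A second stage mixes information across space and time to repair the loss caused by the separation. Their theory gives sufficient sample sizes. It does not say how small the imputation error can be, or how much the separation must cost.

We answer these questions for a standard nonseparable model, the stochastic heat equation on a graph. Here time can help substantially. A sensor's history reveals its drift, and hence information about its hidden neighbors. If a fraction $p$ of the nodes carry suitably placed sensors, this can reduce the error by a factor $p^{-1/2}$. We show that under random placement the advantage is much smaller. A few more sensors reduce it to a constant, whatever the size, weights and geometry of the graph.

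Our contributions concern mean squared error in this model, with nodes missing independently.

- We prove a lower bound for all imputers. None beats frame-by-frame harmonic interpolation by more than $40/\sqrt\epsilon$, once the latter receives a fraction $\epsilon\le1$ of additional sensors.
- We express the best frame-by-frame risk, within a factor $e$ on every undirected graph, through a deterministic growth process.
- For missing rates of at least one half, we construct matching examples. We also show that the bound fails with directed transport or with deliberately placed sensors.

## 2 Related Works

For graph data, harmonic interpolation [2] is the basis of feature propagation [3]. For spatio-temporal data, SPIN [4] and OPCR [1] use attention, while kernel and state-space methods model the joint process [5, 6]. Nikitin et al. [7] use stochastic heat equations to build nonseparable graph kernels. These works construct estimators. We bound what any estimator can gain from temporal context.

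For Gaussian fields, the closest results concern *screening*. If the covariance is a product of a spatial and a temporal factor, and the sensors are fixed, readings at other times are useless. This is a form of autokrigeability [8]. Stein [9] studies asymptotic screening for stationary fields on Euclidean space. In the opposite direction, dynamical sampling [10] shows that temporal samples can replace spatial ones when the evolution has no random forcing. We know of no earlier comparison of the two risks for forced diffusion that is uniform over graphs and missing rates.

Our proofs use the divisible sandpile of Levine and Peres [11]. The use of such obstacle problems to obtain exact mean value formulas goes back to Caffarelli; see Blank and Hao [12]. We also use the classical relation between random traps and the range of a walk [13], electrical networks [14], and Wiener smoothing [15]. The new steps are the two comparisons in Section 5 and the matching construction.

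## 3 Preliminaries

**Definition 3.1 (Diffusion Series).** A graph has a set $V$ of $N$ nodes, symmetric edge weights $w_{uv}\ge0$, and leak rates $\kappa_v\ge0$. Its Laplacian is the symmetric matrix $L$ given by
$$\langle f,Lf\rangle=\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2+\sum_v\kappa_vf(v)^2 .$$
We require a positive leak in each component, so that $L$ is positive definite. The diffusion series is the stationary solution of
$$dX_t=-LX_t\,dt+\sqrt2\,dW_t,\qquad t\in\mathbb R,\tag{1}$$
where $W$ is a standard Brownian motion in $\mathbb R^V$. Each frame $X_t$ has law $\mathcal N(0,L^{-1})$.

**Definition 3.2 (Spatial Mask).** Each node belongs to the missing set $U$ with probability $\rho\in(0,1)$, independently of the other nodes and of $X$. The nodes of $O=V\setminus U$ are sensors. We write $p=1-\rho$ and $\lambda=\log(1/\rho)$.

**Definition 3.3 (Same-time and Joint Risks).** The risk of an imputer $\hat X_0$ is
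$$\frac1N\,\mathbb E\sum_{u\in U}\big(\hat X_0(u)-X_0(u)\big)^2 .$$
Imputers may depend arbitrarily on $L$ and $U$. The *same-time risk* $\mathcal S(\rho)$ is the least risk attainable from $(X_0(v))_{v\in O}$. The *joint risk* $\mathcal J(\rho)$ is the least risk attainable from $(X_t(v))_{v\in O,\,t\in\mathbb R}$.

Clearly $\mathcal J(\rho)\le\mathcal S(\rho)$. A lower bound on $\mathcal J$ also applies to imputers that see finite windows, sample at discrete times, or lose further readings at random. In particular, it applies to OPCR trained on any amount of independent data.

For $B\subseteq V$, let $G_B$ be $(L_{BB})^{-1}$ padded with zeros. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_*$ the nuclear norm. The letters $c$ and $C$ denote positive absolute constants.

## 4 Theoretical Analysis

A classical calculation gives both risks explicitly.

**Lemma 4.1.** *Let $J(U)=\operatorname{tr}\big[((L^2)_{UU})^{-1/2}\big]$. Then*
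$$\mathcal S(\rho)=\frac1N\mathbb E\operatorname{tr}G_U,\qquad \mathcal J(\rho)=\frac1N\mathbb E\,J(U).$$
*The same-time risk is attained by harmonic interpolation, $\hat X_0(U)=-L_{UU}^{-1}L_{UO}X_0(O)$.*

Note that $(L^2)_{UU}=L_{UU}^2+L_{UO}L_{OU}$. The second term accounts for the entire benefit of temporal context. Our main result limits its effect.

**Proposition 4.2.** *Under Definitions 3.1–3.3, for every graph, every $\rho\in(0,1)$ and every $\epsilon\in(0,1]$,*
$$\mathcal J(\rho)\ \ge\ \frac{\sqrt\epsilon}{20(1+\epsilon)}\,\mathcal S(\rho^{1+\epsilon})\ \ge\ \frac{\sqrt\epsilon}{40}\,\mathcal S(\rho^{1+\epsilon}).$$

**Remark 4.3.** Since $1-\rho^{1+\epsilon}\le(1+\epsilon)p$, the same-time imputer uses at most $1+\epsilon$ times as many sensors on average. Thus one frame from twice as many sensors matches the entire past and future within a factor $40$. The constant is not optimized, and it leaves room for improvements of the size reported in [1]. It excludes an advantage that grows with the network or its sparsity.

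The same result controls the gain without additional sensors. Let
$$\eta=-\frac{d\log\mathcal S(e^{-\lambda})}{d\log\lambda}$$
be the slope of the same-time error curve on logarithmic axes.

**Proposition 4.4.** *Under Definitions 3.1–3.3, the following hold.*

*(a) For every graph and every $\rho$, we have $0\le\eta\le\lambda N$ and $\mathcal S(\rho)\le40\sqrt{1+2\eta}\;\mathcal J(\rho)$.*

*(b) Suppose that $\rho\ge1/2$, all nonzero edge weights are at least $1$, and $L_{vv}\le d$ for all $v$, where $d\ge1$. Then*
$$\mathcal S(\rho)\le\Big(1+40\sqrt{1+4\log(6d/p^2)}\Big)\mathcal J(\rho).$$

**Remark 4.5.** These results have a meaning in matrix approximation. Put $K=L^{-1}$. Then $\operatorname{tr}G_U$ is the nuclear-norm error of the Nyström approximation of $K$ from the columns in $O$. If $\Pi$ projects onto those columns, then $K(I-\Pi)K$ is a Schur complement of $K^2$, and so $J(U)=\|K-\Pi K\|_*$. Proposition 4.2 therefore compares standard Nyström approximation with the column projection used in its modified versions [16]. The comparison holds for every such $K$ under uniform sampling.

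## 5 Methodology

We compare both risks with one deterministic sequence. First we grow a family of balls around each node. We then use the balls that contain no sensor to build signals that the sensors cannot see.

### 5.1 Harmonic Balls

For $u\in V$ and $B\subseteq V$, put
$$\mu_{B,u}=e_u-LG_Be_u .$$
This vector is nonnegative, vanishes on $B$, and has total mass at most $1$ (Appendix A). It is the exit distribution from $B$ of a random walk started at $u$.

Pour mass into $u$ at unit speed. Each node stores up to one unit and passes on the excess. Formally, set $\sigma_{u,0}=0$ and
$$B_u(m)=\{v:\sigma_{u,m}(v)=1\},\qquad \frac{d^+}{dm}\sigma_{u,m}=\mu_{B_u(m),u}.$$
The coordinates are nondecreasing and freeze on reaching $1$. The set $B_u(m)$ changes at most $N$ times, and the motion is linear between changes. Hence the process is defined for all $m\ge0$. For $m\le m'$,
$$0\le\sigma_{u,m}\le\sigma_{u,m'}\le1,\qquad \|\sigma_{u,m'}-\sigma_{u,m}\|_1\le m'-m,\qquad |B_u(m)|\le m.\tag{2}$$
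Moreover, the vector $\phi_{u,m}=\int_0^mG_{B_u(s)}e_u\,ds$ satisfies
$$L\phi_{u,m}=me_u-\sigma_{u,m}.\tag{3}$$
Define
$$r_u(s)=G_{B_u(s)}(u,u),\qquad b_{u,k}=\int_k^{k+1}r_u(s)\,ds,\qquad b_k=\frac1N\sum_ub_{u,k}.$$
The function $r_u$ is bounded and nondecreasing, and $b_{u,0}=0$. None of these quantities depends on $\rho$.

**Proposition 5.1.** *For every graph and every $\rho\in(0,1)$,*
$$p\sum_{k\ge1}\rho^kb_k\ \le\ \mathcal S(\rho)\ \le\ e\,p\sum_{k\ge1}\rho^kb_k .$$

The lower bound amounts to revealing every node outside a sensor-free ball. The upper bound says that this extra information changes the average error by at most a factor $e$.

### 5.2 Signals Hidden from the Sensors

Differences of the vectors $\phi_{u,m}$ have small support, and their Laplacians are spread out away from $u$. However, the signals of different nodes may overlap heavily, for example at a hub. The next lemma needs no bound on this overlap.

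**Lemma 5.2.** *Fix $U$. For each $u\in U$, let $f_u\in\mathbb R^V$ be supported in $U$, and suppose that*
$$Lf_u=\theta_ue_u-\nu_u,\qquad 0\le\theta_u\le1,\qquad \|f_u\|\,\|\nu_u\|\le f_u(u).$$
*Then $J(U)\ge\frac38\sum_{u\in U}f_u(u)$.*

**Proposition 5.3.** *For every graph and every $\rho\in(0,1)$,*
$$\mathcal J(\rho)\ \ge\ \frac{3p}{8e}\sum_{k\ge1}\frac{\rho^kb_k}{\sqrt{1+2pk}} .$$

**Remark 5.4.** Up to constants, the two series differ only by the factor $\sqrt{1+2pk}$. A large gain from time must therefore come from the terms with $k\gg1/p$, which describe unusually large holes in the deployment. A fraction $\epsilon$ of additional sensors suppresses the terms with $pk\gg1/\epsilon$.

## 6 Examples

### 6.1 Tightness

Call a graph *subcubic* if all weights and leaks lie in $\{0,1\}$ and $L_{vv}\le3$ for all $v$.

**Proposition 6.1.** *Let $1/2\le\rho<1$ and $0\le\epsilon\le1$, with $1/0=\infty$. Up to absolute constant factors,*
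$$\sup_{\text{all graphs}}\frac{\mathcal S(\rho^{1+\epsilon})}{\mathcal J(\rho)}\asymp\frac1{\sqrt\epsilon},\qquad\quad \sup_{\text{subcubic graphs}}\frac{\mathcal S(\rho^{1+\epsilon})}{\mathcal J(\rho)}\asymp\sqrt{\min\Big\{\frac1\epsilon,\ \log\frac1p\Big\}} .$$
*Trees suffice for both lower bounds.*

The same trees show that the order $\sqrt{1+\eta}$ in Proposition 4.4(a) is optimal.

### 6.2 Ablation of the Assumptions

**Undirected edges.** Let $P$ be the cyclic shift on a ring. Replace $L$ in (1) by $A=(1+p^2)I-P$, so that each node follows its upstream neighbor.

**Proposition 6.2.** *Let $\rho\ge1/2$ and $N\ge2/p^2$. For this directed ring,*
$$\mathcal S(\rho^2)\ge c/p,\qquad \mathcal J(\rho)\le C/\sqrt p .$$
*Its frames have the same law as those of the undirected diffusion with $L=(A+A^\top)/2$.*

The two series cannot be distinguished from a single frame. Yet the ratio $\mathcal S(\rho^2)/\mathcal J(\rho)$ is at most $40$ for one and at least $cp^{-1/2}$ for the other.

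**Random placement.** Join one sensor of leak $1$ to every node of an unobserved $m$-clique, using edges of weight $1/m$. The constant vector is an eigenvector of $L_{UU}$ and of $(L^2)_{UU}$, with eigenvalues $1/m$ and $(m+1)/m^2$. As the weights inside the clique grow, all other eigenvalues diverge. Hence $\operatorname{tr}G_U/J(U)\to\sqrt{m+1}=p^{-1/2}$, where $p=1/(m+1)$ is the sensor fraction. Extra random sensors at rate $p$ miss the clique with probability at least $1/e$, so they do not remove this gap.

## 7 Conclusion

For undirected Gaussian diffusion with independently placed sensors, we bounded the cost of imputing each frame separately. The bounds are tight up to absolute constants when $\rho\ge1/2$. They limit every refinement stage, regardless of its architecture. The directed ring shows that transport allows much larger gains. Our results concern squared error and the best same-time imputer. They do not assert that a trained attention module attains that benchmark. The largest gain on general directed graphs remains open.

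## A Standard Facts and Proof of Lemma 4.1

Consider the continuous-time walk that jumps from $u$ to $v$ at rate $w_{uv}$ and dies at $u$ at rate $\kappa_u$. Its generator is $-L$. We use the following facts [14].

**(G1)** $G_B(u,v)$ is the expected time spent at $v$, starting from $u$, before leaving $B$ or dying. Thus the symmetric matrix $G_B$ is entrywise nonnegative and increasing in $B$.

**(G2)** For $v\in B$, the ratio $G_B(u,v)/G_B(v,v)$ is the probability of reaching $v$ from $u$ before leaving $B$ or dying. In particular, $G_B(u,v)\le\min\{G_B(u,u),G_B(v,v)\}$.

**(G3)** For $u\in B$, $G_B(u,u)$ is the maximum of $f(u)^2/\langle f,Lf\rangle$ over nonzero $f$ supported in $B$. Regard each leak as an edge to a ground node. By Cauchy–Schwarz, $G_B(u,u)$ is at most the resistance $\sum1/w$ of any path from $u$ to $V\setminus B$ or to the ground.

We also verify the properties of $\mu_{B,u}$. It vanishes on $B$ by the definition of $G_B$. It is nonnegative outside $B$, because $G_B$ is nonnegative and $L$ has nonpositive off-diagonal entries. Its total mass is $1-\sum_v\kappa_vG_B(v,u)\le1$.

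*Proof of Lemma 4.1.* The same-time statements are Gaussian conditioning with precision matrix $L$.

For the joint risk, consider any stable drift $-A$ in (1). The stationary process has spectral density
$$\Sigma(\omega)=\tfrac1\pi\big[(i\omega I+A)^*(i\omega I+A)\big]^{-1},$$
normalized so that $\operatorname{Cov}(X_0)=\int_{\mathbb R}\Sigma(\omega)\,d\omega$. Applying the filter $\Sigma_{UO}\Sigma_{OO}^{-1}$ to the sensor process leaves a residual uncorrelated with every sensor reading. By Gaussianity, this filter gives the conditional expectation. The residual has spectral density
$$\Sigma_{UU}-\Sigma_{UO}\Sigma_{OO}^{-1}\Sigma_{OU}=((\Sigma^{-1})_{UU})^{-1}.$$
The total error given $U$ is therefore
$$\frac1\pi\int_{\mathbb R}\operatorname{tr}\Big(\big[(i\omega I+A)^*(i\omega I+A)\big]_{UU}\Big)^{-1}d\omega.\tag{4}$$
For $A=L$, the matrix being inverted is $\omega^2I+(L^2)_{UU}$. Apply $\frac1\pi\int_{\mathbb R}(\omega^2+x)^{-1}d\omega=x^{-1/2}$ to each eigenvalue. □

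## B Proof of Proposition 5.1

In this appendix and the next, let $a=\lfloor1/p\rfloor$. The function $x\mapsto ax(1-x)^{a-1}$ increases on $[0,1/a]$, and $1/(a+1)<p\le1/a$. Hence
$$\rho^{a-1}\ \ge\ ap\rho^{a-1}\ \ge\ \Big(\frac a{a+1}\Big)^a\ \ge\ \frac1e,\qquad\quad \frac1a\le2p.\tag{5}$$
For $k\ge1$, let $C_{u,k}=\bigcup_{s<k+1}B_u(s)$. These deterministic sets contain $u$, increase with $k$, and satisfy $|C_{u,k}|\le k$ by (2).

**Lower bound.** If $C_{u,k}\subseteq U$, then $G_U(u,u)\ge b_{u,k}$ by (G1). Since these events are nested,
$$G_U(u,u)\ge\sum_{k\ge1}\mathbf 1\{C_{u,k}\subseteq U\}\,(b_{u,k}-b_{u,k-1}).$$
The right side has expectation at least $\sum_k\rho^k(b_{u,k}-b_{u,k-1})=p\sum_k\rho^kb_{u,k}$. Average over $u$.

**Upper bound.** Fix $U$ and write $G=G_U$. Put $\Phi_u(m)=\phi_{u,m}(u)=\int_0^mr_u(s)\,ds$, which is convex in $m$. For every $m\ge0$, equation (3) gives
$$mG(u,u)=\langle e_u-\mu_{U,u},\phi_{u,m}\rangle+\langle Ge_u,\sigma_{u,m}\rangle\le\Phi_u(m)+\sum_vG(u,v).\tag{6}$$
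Let $\ell_u=\sum_{v\in U}G(u,v)/G(v,v)$, which is zero for $u\notin U$. By symmetry of $G$,
$$\sum_{u,v}G(u,v)\le\sum_{u,v\in U}\frac{G(u,v)}2\left(\frac{G(u,u)}{G(v,v)}+\frac{G(v,v)}{G(u,u)}\right)=\sum_u\ell_uG(u,u).\tag{7}$$
Use (6) with $m=\ell_u+a$, sum over $u$, and apply (7). The terms $\ell_uG(u,u)$ cancel, leaving
$$a\operatorname{tr}G_U\le\sum_u\Phi_u(\ell_u+a).\tag{8}$$

Run a walk from $u$, independently of the mask. Let $Z_u$ count the distinct nodes it visits before leaving $U$ or dying. By (G2), $\ell_u=\mathbb E[Z_u\mid U]$. The event $Z_u\ge k$ requires the walk's first $k$ distinct nodes to be missing. Thus $\mathbb P(Z_u\ge k)\le\rho^k$, and this also holds trivially for integers $k\le0$. Jensen's inequality gives
$$\mathbb E\,\Phi_u(\ell_u+a)\le\mathbb E\,\Phi_u(Z_u+a)=\int_0^\infty r_u(s)\,\mathbb P(Z_u>s-a)\,ds\le\sum_{k\ge1}\rho^{k-a+1}b_{u,k}.$$
Take expectations in (8). By (5), $\rho^{1-a}/a\le ep$, which proves the claim. □

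## C Proofs of Lemma 5.2 and Proposition 5.3

*Proof of Lemma 5.2.* We may assume $U\ne\emptyset$. Put
$$M=L_{VU},\qquad Y=(M^\top M)^{-1/2},\qquad Q=MY .$$
Then $\operatorname{tr}Y=J(U)$, and $Q$ has orthonormal columns.

Let $F$ be the $U\times U$ matrix with columns $f_u|_U$. Let $\Theta$ and $H$ be the $V\times U$ matrices with columns $\theta_ue_u$ and $\nu_u$. Then $MF=\Theta-H$ and $\|\Theta\|\le1$, so
$$F=YQ^\top(\Theta-H).$$
Let $R=(H^\top H)^{1/2}$ and $T=t(R)$, where $t(x)=1/\max\{1,x\}$. We have $\|T\|\le1$ and $\|HT\|=\|RT\|\le1$. Since $Y$ is positive definite,
$$\operatorname{tr}(FT)\le\|Q^\top(\Theta-H)T\|\operatorname{tr}Y\le2J(U).\tag{9}$$
For $x\ge0$ we have $0\le1-t(x)\le x/4$. Hence $(I-T)^2\preceq H^\top H/16$, and so $\|(I-T)e_u\|\le\|\nu_u\|/4$. It follows that
$$\operatorname{tr}(F(I-T))=\sum_{u\in U}\langle(I-T)e_u,f_u|_U\rangle\le\frac14\sum_{u\in U}\|\nu_u\|\,\|f_u\|\le\frac14\operatorname{tr}F.\tag{10}$$
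Adding (9) and (10) gives $\frac34\operatorname{tr}F\le2J(U)$. □

*Proof of Proposition 5.3.* For $k\ge1$, let $\gamma_k=(1+2pk)^{-1/2}$ and define
$$f=\frac{\gamma_k}a(\phi_{u,k+a}-\phi_{u,k}),\qquad \nu=\frac{\gamma_k}a(\sigma_{u,k+a}-\sigma_{u,k}).$$
By (3), $Lf=\gamma_ke_u-\nu$. By (2), $\|\nu\|^2\le\|\nu\|_\infty\|\nu\|_1\le\gamma_k^2/a$. The vector $f$ is supported in $C_{u,k+a-1}$, and $0\le f\le f(u)$ by (G2). Therefore (5) gives
$$\|f\|\,\|\nu\|\le\gamma_k\sqrt{\frac{k+a-1}a}\,f(u)\le f(u).$$
Also $f(u)\ge\gamma_kb_{u,k}$, because $r_u$ is nondecreasing.

Call $k$ *admissible* for $u$ if $C_{u,k+a-1}\subseteq U$. The admissible indices form an initial segment of the positive integers, and $k$ is admissible with probability at least $\rho^{k+a-1}$. In Lemma 5.2 we may choose an admissible index separately for each node. If none exists, we take $f_u=\nu_u=0$ and $\theta_u=0$. With $\beta_{u,k}=\max_{1\le i\le k}\gamma_ib_{u,i}$ and $\beta_{u,0}=0$, this yields
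$$J(U)\ge\frac38\sum_u\sum_{k\ge1}\mathbf 1\{k\text{ admissible for }u\}\,(\beta_{u,k}-\beta_{u,k-1}).$$
Take expectations and sum by parts:
$$\mathbb E\,J(U)\ge\frac38\,\rho^{a-1}p\sum_u\sum_{k\ge1}\rho^k\beta_{u,k}.$$
Finally, use $\beta_{u,k}\ge\gamma_kb_{u,k}$ and (5). □

## D Proofs of Propositions 4.2 and 4.4

*Proof of Proposition 4.2.* For $0<\epsilon\le1$,
$$\rho^{\epsilon k}\le e^{-\epsilon pk}\le(1+2\epsilon pk)^{-1/2}\le\epsilon^{-1/2}(1+2pk)^{-1/2}.$$
Apply Proposition 5.1 at missing rate $\rho^{1+\epsilon}$, and then Proposition 5.3:
$$\mathcal S(\rho^{1+\epsilon})\le\frac{e(1+\epsilon)p}{\sqrt\epsilon}\sum_{k\ge1}\frac{\rho^kb_k}{\sqrt{1+2pk}}\le\frac{8e^2}3\cdot\frac{1+\epsilon}{\sqrt\epsilon}\,\mathcal J(\rho).$$
The claim follows from $8e^2/3<20$. □

*Proof of Proposition 4.4.* Start the walk at a uniformly random node. Let $c_k\ge0$ be the expected time it spends at that node while it has visited exactly $k$ distinct nodes. Averaging (G1) over the mask gives
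$$\mathcal S(x)=\sum_{k=1}^Nc_kx^k.$$
Let $\mathcal T(x)=\sum_kt_kx^k$ be any nonzero polynomial with $0\le t_k\le c_k$, and put $\tau=\lambda\rho\,\mathcal T'(\rho)/\mathcal T(\rho)\in[0,\lambda N]$. Jensen's inequality, with weights proportional to $t_k\rho^k$, gives
$$\mathcal T(\rho^{1+s})\ge e^{-s\tau}\,\mathcal T(\rho)\qquad(s\in\mathbb R).\tag{11}$$
Take $s=\epsilon=1/(1+2\tau)$, so that $\epsilon\tau=(1-\epsilon)/2$. Since $(1+\epsilon)e^{(1-\epsilon)/2}\le2$ on $[0,1]$, Proposition 4.2 implies
$$\mathcal T(\rho)\le e^{\epsilon\tau}\mathcal S(\rho^{1+\epsilon})\le40\sqrt{1+2\tau}\;\mathcal J(\rho).\tag{12}$$
The choice $\mathcal T=\mathcal S$ proves (a).

For (b), the total errors add over components, and they coincide on isolated nodes. We may thus assume that the graph is connected and $N\ge2$. Take $\mathcal T(x)=\sum_{k<N}c_kx^k$. The event $U=V$ shows that
$$c_N\rho^N\le\rho^N\operatorname{tr}(L^{-1})/N\le\mathcal J(\rho).\tag{13}$$

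Consider a mask with missing rate $x$. If $O\ne\emptyset$, then by (G3), $G_U(u,u)$ is at most the graph distance from $u$ to $O$. This distance is at least $k$ only if the $k$ nodes nearest to $u$, in a fixed order, are all missing. Hence
$$(1-x)\mathcal T(x)\le\sum_kc_kx^k(1-x^{N-k})=\frac1N\mathbb E\big[\mathbf 1\{O\ne\emptyset\}\operatorname{tr}G_U\big]\le\frac x{1-x}.$$
In particular, $\mathcal T(\sqrt\rho)\le4\sqrt\rho/p^2$. Also $c_1=\frac1N\sum_u1/L_{uu}\ge1/d$, so $\mathcal T(\rho)\ge\rho/d$. Inequality (11) with $s=-1/2$ now gives $\tau\le2\log(6d/p^2)$. Add (12) and (13). □

## E Proof of Proposition 6.1

The upper bounds follow from Propositions 4.2 and 4.4(b), since $\mathcal S$ is increasing. For the lower bounds we need an upper estimate on $J(U)$.

**Lemma E.1.** *Let $o\in U$ and $g=G_Ue_o$. If $\psi\in\mathbb R^V$ satisfies $L\psi=0$ on $U$, then*
$$J(U)\le\operatorname{tr}G_{U\setminus\{o\}}+\|g\|\,\|g/g(o)-\psi\|.$$

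*Proof.* Use $M,Y,Q$ from Appendix C. Every left inverse $Z$ of $M$ satisfies $ZQ=Y$, so $J(U)\le\|Z\|_*$. The rows indexed by $U$ of $G_U-g\psi^\top$ form a left inverse, because $\psi^\top M=0$. Now use the Schur complement identity $G_U=G_{U\setminus\{o\}}+gg^\top/g(o)$ and the triangle inequality. □

**Construction.** Let $n\ge2$ be the power of two with $1\le\lambda n<2$. Fix an integer $j\ge2$, and put
$$D=j+2\log_2n,\qquad \Lambda=4jDe^{2j},\qquad h=\lceil\Lambda\rceil .$$
A *block* is a spine node joined to the root of a complete binary tree on $n-1$ nodes. A *comb* consists of $j$ blocks whose spine nodes form a path. All these edges have weight $1$.

Take two combs, the *head* and the *body*. Let $o$ be an end of the head's spine, and let $v_1,\dots,v_j$ be the body's spine. The only leak is $\kappa_{v_j}=1$. Join $o$ to $v_1$ by a *neck* of resistance $h$ with $q$ interior nodes, in one of two ways:

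1. Use one edge of weight $1/h$, so that $q=0$.
2. If $n\ge\Lambda^2$, use a path of $h$ unit edges. The tree is then subcubic.

In both cases $q\le n/\Lambda$. Let $E$ be the event that the head has no sensor, and put $\delta=\mathbb P(E)=\rho^{jn}\ge e^{-2j}$.

**Same-time risk.** Suppose that neither the head nor the interior of the neck has a sensor. Consider the function that equals $1$ on the head, is linear along the neck, and vanishes on the body. Its energy is $1/h$. By (G3), $G_U(u,u)\ge h$ at all $jn$ head nodes. Since $(1+\epsilon)\lambda q\le1$,
$$N\mathcal S(\rho^{1+\epsilon})\ge\rho^{(1+\epsilon)(jn+q)}jnh\ge e^{-1-2\epsilon j}\,\delta\,jnh.\tag{14}$$

**Joint risk.** The head has diameter at most $D$. Every body node is within resistance $D$ of the ground, and every neck node is within resistance $2h$. Thus, whenever $B$ omits a head node, (G3) gives
$$\operatorname{tr}G_B\le2jnD+2qh\le e^{-2j}hn\le\delta hn.\tag{15}$$
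This bounds $J(U)\le\operatorname{tr}G_U$ outside $E$. Head nodes are within resistance $D+2h$ of the ground, so for every $U$,
$$J(U)\le\operatorname{tr}G_U\le\delta hn+2jhn.\tag{16}$$

Let $E'$ be the event that the interior of the neck has no sensor and at least two body blocks contain sensors. It is independent of $E$. Each block is empty with probability at most $1/e$, so
$$1-\mathbb P(E')\le pq+je^{1-j}\le C/\sqrt j.\tag{17}$$
On $E\cap E'$, let $i<i'$ be the first two occupied body blocks, and choose sensors $s,s'$ in them. We apply Lemma E.1.

First, $h\le g(o)\le2h$. By (G2), $g/g(o)$ equals $1$ on the head, is at most $1$ on the neck, and is at most $D/h$ on the body. Its squared norm outside the head is therefore at most $q+jnD^2/h^2\le n$. Hence $\|g\|\le3h\sqrt{jn}$.

Next, let $\psi=L^{-1}(e_s-e_{s'})/(i'-i)$, so that $L\psi=0$ on $U$. This is the potential of a current flowing along the unique path from $s$ to $s'$. It equals $1$ on the head and neck, lies in $[0,1]$ on the spine, and vanishes beyond block $i'$. It is constant on each block other than $i$ and $i'$.

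In block $i$, $\psi(v)$ differs from the spine value by at most the number of edges shared by the paths from the spine to $v$ and to $s$. At most $n2^{1-t}$ nodes share $t$ or more edges. The squared differences thus sum to at most
$$n\sum_{t\ge1}(2t-1)2^{1-t}=6n.$$
The same holds in block $i'$. Since $g/g(o)$ and $\psi$ agree on the head,
$$\|g/g(o)-\psi\|\le\sqrt n+\sqrt{q+i'n}+\sqrt{12n}\le5\sqrt{i'n}.$$
Lemma E.1 and (15) give $J(U)\le\delta hn+15hn\sqrt{ji'}$ on $E\cap E'$.

The index $i'$ is the time of the second success in independent trials with success probability at least $1-1/e$. Thus $\mathbb E[i'\mathbf 1_{E'}]\le4$. Combining this with (15)–(17),
$$N\mathcal J(\rho)\le\delta hn\big(1+30\sqrt j+2j(1-\mathbb P(E'))\big)\le C\delta hn\sqrt j .$$
Together with (14), this proves
$$\frac{\mathcal S(\rho^{1+\epsilon})}{\mathcal J(\rho)}\ge c\,e^{-2\epsilon j}\sqrt j.\tag{18}$$

**Choice of $j$.** For the first neck, take $j=\lceil2/\epsilon\rceil$ if $\epsilon>0$, and let $j\to\infty$ if $\epsilon=0$. Here $\eta\le\lambda N<4j$, so (18) with $\epsilon=0$ also shows that Proposition 4.4(a) has the optimal order.

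For the second neck, take $j=\lfloor\min\{1/\epsilon,\frac18\log n\}\rfloor$. Then $n\ge\Lambda^2$ once $n$ exceeds an absolute constant. Since $n\ge1/(2p)$, inequality (18) gives the claim. If $n$ is below that constant or $j<2$, the claimed lower bound is only a constant. In that case a single node with leak $1$ suffices, as its ratio is $\rho^\epsilon\ge1/2$. □

## F Proof of Proposition 6.2

Let $L=(A+A^\top)/2$. This is the Laplacian of the ring with edge weights $1/2$ and leaks $p^2$. Since $A$ is normal, $AL^{-1}+L^{-1}A^\top=2I$. The stationary covariance is therefore $L^{-1}$.

**Same-time risk.** Let $a=\lfloor1/p\rfloor$ and $f(v)=(a-\operatorname{dist}(u,v))_+$. Then $\langle f,Lf\rangle\le a+p^2a^3\le2a$. At missing rate $\rho^2$, the support of $f$ contains no sensor with probability at least $\rho^{4/p}\ge4^{-4}$. On that event, (G3) gives $G_U(u,u)\ge a/2\ge1/(4p)$. Hence $\mathcal S(\rho^2)\ge c/p$.

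**Joint risk.** Put $z=1+p^2+i\omega$. Then
$$(i\omega I+A)^*(i\omega I+A)=(|z|^2+1)I-\bar zP-zP^\top .$$
If there is a sensor, the $U\times U$ submatrix splits into tridiagonal Toeplitz blocks, one for each gap between sensors. For a gap of $m$ nodes, put $\vartheta_l=\pi l/(m+1)$ for $1\le l\le m$. The eigenvalues of its block are
$$(|z|-1)^2+4|z|\sin^2(\vartheta_l/2)\ \ge\ \frac19\min\{\omega^4,\omega^2\}+\frac{4\vartheta_l^2}{\pi^2}.$$
The reciprocal of the right side has integral at most $C\vartheta_l^{-3/2}$ over $\omega\in\mathbb R$. By (4), the gap contributes at most $C\sum_l\vartheta_l^{-3/2}\le Cm^{3/2}$, which is $C\sqrt m$ per node.

The gap containing a given node has expected length at most $2/p$. By Jensen's inequality, these masks contribute at most $C/\sqrt p$ to $\mathcal J(\rho)$.

Finally, the mask with no sensor has probability $\rho^N\le e^{-2/p}\le p^2$. Its error per node is at most $\|L^{-1}\|=p^{-2}$, so it contributes at most $1$. □
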